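# Tapered ORKA: Optimal object reconstruction on a K-approximation graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking an object through many measurements is expensive if each measurement is compared with all others. The ORKA algorithm of Bossmann and Ma therefore compares only measurements that are at most $K$ apart. We ask which fraction of the optimal score can be guaranteed under this restriction, by ORKA or by any other method.

For deterministic methods the answer is exactly $\tanh^2((K+1)\phi/2)$, where $\cosh\phi=1+1/(2\mu)$ and $\mu$ is the regularization parameter. It is attained on the same graph by new, explicit edge weights. They secure half of the optimum with $K$ of order $\sqrt\mu$, while the original weights need order $\sqrt\mu\log\mu$. For randomized methods the answer is $\tanh((K+1)\phi/2)$ up to a constant factor.

We also find the best weights for the regularized fitting cost. Finally, under the Strong Exponential Time Hypothesis, no algorithm, local or not, improves the exponent with which the runtime depends on the accuracy.

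## I. Introduction

Seismic traces, ultrasonic scans and video frames often show the same object many times, each time in another position and in a slightly different form. To extract the object, one has to align the measurements and estimate its form at the same time. Bossmann and Ma [1] model this task for data $D\in\mathbb R^{M\times N}$ as

$$\min_{U,\lambda}\ \|D-\mathcal S_\lambda(U)\|_F^2+\mu\sum_{k=1}^{N-1}\|U_k-U_{k+1}\|^2\quad\text{s.t.}\quad|\lambda_k-\lambda_{k+1}|\le C.\tag{1}$$

The column $U_k$ is the form of the object in measurement $k$, and $\mathcal S_\lambda$ shifts this column by $\lambda_k$.

Problems of this kind are hard. For a rigid object without a speed limit, (1) becomes multireference alignment [4], whose least squares form is NP-hard [5]. For finite $\mu$, however, the interaction between two measurements decays exponentially with their distance. ORKA [1] discards all interactions beyond distance $K$ and finds a longest path in a graph with $O(N(2C+1)^K)$ edges. For columns of norm at most one and fixed $\mu$, Theorem 7 of [1] bounds the additive error by $O((N-K)^2e^{-K\phi})$. The multiresolution versions [2], [3] reduce the base $2C+1$ to $3$, with further error terms that depend on the smoothness of the data.

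These works estimate the error of one particular truncation. They leave open how much of it is caused by the short range of comparison and how much by the way the comparisons are used. The distinction matters, since each additional unit of $K$ multiplies time and memory by $2C+1$.

In this work we determine the best possible guarantee for a given range $K$. We obtain relative error bounds that hold for all data and do not depend on $M$, $N$ or $C$, together with matching lower bounds.

Several of our tools are known. The new weight matrix is a closed form of the Chebyshev polynomial preconditioner [6]. Polynomial approximation is also the standard approach to inverses of band matrices [7]. Tapering a kernel is common in spatial statistics [8], and channel shortening [9] optimizes the weights of a reduced trellis for an average-case criterion. Our first lower bound develops the gap experiment of [1], using alternating signs as in the theory of optimal diagonal scaling [10]. The runtime bound uses the grouping of variables from [12].

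Section II collects notation and facts about the system matrix. Section III defines local methods. Section IV presents the algorithm and proves the upper and lower bounds. Section V evaluates the bounds for concrete parameters.

## II. Notations and preliminaries

Throughout, $\mu>0$ is real and $C,K\ge1$ are integers. We write $D_k$ for the $k$-th column of $D$ and $J$ for the cyclic shift $(Ju)_m=u_{m-1}$. The matrix $\mathcal S_\lambda(U)$ has columns $J^{\lambda_k}U_k$. A *path* is a vector $\lambda\in\mathbb Z^N$ that satisfies the constraint in (1).

For a symmetric matrix $W$ we put

$$\|X\|_W^2=\sum_{j,k}W_{jk}\langle X_j,X_k\rangle,$$

also when $W$ is indefinite. If $W'-W$ is positive semidefinite, written $W\preceq W'$, then $\|X\|_W^2\le\|X\|_{W'}^2$. We call $W$ *$K$-banded* if $W_{jk}=0$ for $|j-k|>K$.

Let $B$ be the $(N-1)\times N$ first difference matrix, and set

$$G=(I+\mu B^TB)^{-1},\quad\phi=\operatorname{arccosh}\Big(1+\frac1{2\mu}\Big),\quad q=e^{-\phi},\quad\kappa=\tanh\frac\phi2.$$

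Note that $\phi\sim\mu^{-1/2}$ as $\mu\to\infty$. The usual reflection argument takes care of the first and last columns.

**Lemma 1.** *For an even, absolutely summable sequence $(c_d)_{d\in\mathbb Z}$ define*

$$\mathcal H(c)_{jk}=\sum_{m\in\mathbb Z}\big(c_{j-k+2mN}+c_{j+k-1+2mN}\big),\qquad1\le j,k\le N.$$

*All matrices $\mathcal H(c)$ have a common orthogonal eigenbasis. The eigenvalues are the values of the symbol $\sum_dc_de^{id\theta}$ at $\theta=l\pi/N$, $l=0,\dots,N-1$. Only coefficients $c_d$ with $|d|\ge|j-k|$ contribute to $\mathcal H(c)_{jk}$, and each $d\in\mathbb Z$ occurs exactly once in each row.*

*Proof.* The last sentence follows by inspecting the indices. For $\theta=l\pi/N$, the sequence $x_k=\cos(\theta(k-\frac12))$ has period $2N$ and satisfies $x_{1-k}=x_k$. Hence

$$\sum_{k=1}^N\mathcal H(c)_{jk}x_k=\sum_{k\in\mathbb Z}c_{j-k}x_k=x_j\sum_dc_de^{id\theta}.$$

These $N$ vectors form the orthogonal discrete cosine basis. ∎

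The matrix $B^TB$ has this form with symbol $2-2\cos\theta$. Thus $G$ has the symbol

$$g(\theta)=\frac1{1+2\mu(1-\cos\theta)}=\kappa\sum_{d\in\mathbb Z}q^{|d|}e^{id\theta}.$$

In particular, $G_{jk}\ge\kappa q^{|j-k|}$ and every row of $G$ sums to one. Summing geometric series gives

$$\sum_{j,k=1}^n\kappa q^{|j-k|}=n-\frac{1-q^n}{\sinh\phi},\qquad\text{so}\qquad\sum_{j,k=1}^N\big|G_{jk}-\kappa q^{|j-k|}\big|\le\frac1{\sinh\phi}.\tag{2}$$

## III. Local methods and the approximation problem

For a path $\lambda$, let $X(\lambda)=\mathcal S_{-\lambda}(D)$ be the aligned data. As shown in [1], the best object for this path is $U=X(\lambda)G$, and the value of (1) is then

$$F(\lambda)=\|D\|_F^2-\tau(\lambda)=\|X(\lambda)\|_{I-G}^2,\qquad\tau(\lambda)=\|X(\lambda)\|_G^2.$$

We call $F$ the *cost* and $\tau$ the *score*. Their optimal values are $F^*$ and $\tau^*$. The score is the quantity that ORKA aims to maximize. Subtracting the object lowers the squared norm of the data by at least $\tau(\lambda)$, so the score also measures progress when several objects are extracted in turn.

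An edge of the $K$-approximation graph records $K$ consecutive increments of $\lambda$. The edge entering layer $j$ therefore determines the sum of $W_{jk}\langle X_j,X_k\rangle$ over $j-K\le k<j$. With these edge weights, a longest path maximizes $\|X(\lambda)\|_W^2$ for any symmetric $K$-banded $W$. We call this procedure *ORKA with weights $W$*. The original algorithm uses the *truncated weights*, which keep the entries of $G$ with $|j-k|\le K$.

We compare it with a much larger class of methods.

**Definition 2.** A method for choosing a path is *$K$-local* if it depends on $D$ only through $M$, $N$ and the correlations

$$\langle D_j,J^sD_k\rangle,\qquad|j-k|\le K,\quad s\in\mathbb Z.$$

It has *guarantee* $\rho$ if its output satisfies $\mathbb E\,\tau(\lambda)\ge\rho\,\tau^*$ for all data of all sizes. The expectation is over the method's own random choices. Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the suprema of the guarantees of deterministic and of randomized $K$-local methods.

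A $K$-local method may combine these correlations in any way, across the whole data set and with unlimited computing time. Our main problem is to find $\rho_{\rm det}$ and $\rho_{\rm rand}$.

## IV. Tapered ORKA: algorithm and theory

### A. The tapered weights

Away from the boundary, the truncated weights are proportional to $e^{-|j-k|\phi}$ inside the band. We replace this profile by $\sinh((K+1-|j-k|)\phi)$.

For an integer $n\ge1$, let $\delta_n=1/\cosh(n\phi)$ and

$$w_d=\begin{cases}\kappa\,\delta_n\sinh((n-|d|)\phi)&|d|<n,\\0&|d|\ge n.\end{cases}$$

Let $v_d=w_d$ for $|d|\ne n$ and $v_{\pm n}=\delta_n/2$. Put $W_n=\mathcal H(w)$ and $V_n=\mathcal H(v)$. By Lemma 1, both $W_{K+1}$ and $V_K$ are $K$-banded.

**Lemma 3.** *For all $n$ and $N$,*

$$(1-\delta_n)G\preceq W_n\preceq(1+\delta_n)G,$$

$$(1-\delta_n)(I-G)\preceq I-V_n\preceq(1+\delta_n)(I-G).$$

*Proof.* For $L>0$ and real $t$, direct calculation gives

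$$e^{-|t|}-\frac{e^{-|t-L|}+e^{-|t+L|}}{2\cosh L}=\frac{\sinh(\max\{L-|t|,0\})}{\cosh L}.\tag{3}$$

Take $t=d\phi$ and $L=n\phi$. It follows that $W_n$ has the symbol $g(\theta)(1-\delta_n\cos n\theta)$. The symbol of $V_n$ is obtained by adding $\delta_n\cos n\theta$. Hence $I-V_n$ has the symbol $(1-g(\theta))(1-\delta_n\cos n\theta)$. Both claims follow from Lemma 1 and $0<g\le1$. ∎

**Theorem 4.** *Every path returned by ORKA with weights $W_{K+1}$ satisfies*

$$\tau(\lambda)\ge\tanh^2\Big(\frac{(K+1)\phi}2\Big)\,\tau^*.$$

*Every path returned by ORKA with weights $V_K$ satisfies*

$$F(\lambda)\le\coth^2\Big(\frac{K\phi}2\Big)\,F^*.$$

*Proof.* Let $\alpha$ be an optimal path and $n=K+1$. In the first case,

$$(1+\delta_n)\tau(\lambda)\ge\|X(\lambda)\|_{W_n}^2\ge\|X(\alpha)\|_{W_n}^2\ge(1-\delta_n)\tau^*.$$

In the second case $\lambda$ minimizes $\|X(\lambda)\|_{I-V_K}^2$, because $\|X(\lambda)\|_F$ does not depend on the path. The same argument gives $(1-\delta_K)F(\lambda)\le(1+\delta_K)F^*$. It remains to use $(1-\delta_n)/(1+\delta_n)=\tanh^2(n\phi/2)$. ∎

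This leads to the following algorithm.

> **Algorithm 1: Tapered ORKA**
>
> **Data:** $D$ and the parameters $\mu$, $C$, $K$.
> **Result:** an object $\mathcal S_\lambda(U)$.
>
> 1. Build the $K$-approximation graph with weights $W_{K+1}$ (for the score) or $V_K$ (for the cost).
> 2. Compute a longest path and read off $\lambda$.
> 3. Set $U=X(\lambda)G$.

The proof of Theorem 4 uses only that shifts preserve norms. Hence the theorem also holds for videos with two-dimensional shifts.

### B. The limits of local methods

We now construct data in which the correct alignment only becomes visible at distance $K+1$.

**Theorem 5.** *For all $\mu$, $C$ and $K$,*

$$\rho_{\rm det}=\tanh^2\frac{(K+1)\phi}2,\qquad\rho_{\rm rand}\le\tanh\frac{(K+1)\phi}2.$$

*The upper bounds already hold for data whose columns all have norm one.*

*Proof.* By Theorem 4, only the upper bounds remain. Let $n=K+1$, and let $M>2K$ be even. For $i=0,\dots,K$, let $e_i$ be the unit vector proportional to $(\cos((\pi-2\pi i/M)m))_m$. Shifts of different $e_i$ are orthogonal, and

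$$\langle e_i,J^se_i\rangle=(-1)^s\cos(2\pi is/M).$$

For signs $\sigma_k\in\{\pm1\}$, set $D_k=\sigma_ke_{k\bmod n}$. The correlations in Definition 2 do not depend on $\sigma$. Therefore the output of a $K$-local method does not depend on $\sigma$ either.

Given $N$, take $M$ so large that $\cos(2\pi is/M)\ge1-1/N$ for $i\le K$ and $|s|\le CN$. Write $\epsilon_k=\sigma_k(-1)^{\lambda_k}$. By (2),

$$\tau(\lambda)=\kappa\sum_{j\equiv k\ (\mathrm{mod}\ n)}q^{|j-k|}\epsilon_j\epsilon_k+O(1),$$

uniformly in $N$, $\sigma$ and $\lambda$. Since $C\ge1$, there is always a path with all $\epsilon_k=1$. Thus

$$\tau^*\ge N\kappa\coth(n\phi/2)+O(1).$$

For a deterministic method, choose $\sigma$ such that its output has $\epsilon_{k+n}=-\epsilon_k$ for all $k$. Its score is then $N\kappa\tanh(n\phi/2)+O(1)$.

For a randomized method, average over independent uniform signs $\sigma_k$. The mean score is $N\kappa+O(1)$, so the expected score is at most this for some fixed $\sigma$. Letting $N\to\infty$ proves both bounds. ∎

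**Remark 6.** The taper extends to non-equidistant sampling, where the $k$-th penalty term in (1) has its own weight $\mu_k>0$. The inverse system matrix then has the form $G_{jk}=a_jb_k$ for $j\le k$, with positive $a_j,b_k$ [13]. Put $t_j=\frac12\log(a_j/b_j)$. This sequence is strictly increasing because $G$ is positive definite, and

$$G_{jk}=\sqrt{G_{jj}G_{kk}}\;e^{-|t_j-t_k|}.$$

For $N>K+1$, let $L=\min_j(t_{j+K+1}-t_j)$ and replace $e^{-|t|}$ by the function (3). The resulting matrix is $K$-banded. The replacement multiplies the Fourier transform $2/(1+\xi^2)$ by $1-\cos(L\xi)/\cosh L$. As in Theorem 4, we obtain the guarantee $\tanh^2(L/2)$.

### C. Randomized methods

Theorem 5 leaves room for randomization to replace the guarantee by its square root. We show that this is possible up to a constant factor.

If arbitrary jumps were allowed, one could align short segments separately and place them at independent random positions. The speed limit rules this out. Instead, we split the contribution of each segment into a part that depends only on its end positions and an uncorrelated remainder. The next lemma controls the first part.

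**Lemma 7.** *Let $L\ge1$, and let $s_1,\dots,s_\ell$ be independent random integers, each taking every value in $\{-L,\dots,L\}$ with probability at least $1/(4L+2)$. Let $s_1',\dots,s_\ell'$ be any integers in this range. Denote the partial sums by $S_b$ and $S_b'$, with $S_0=S_0'=0$. Then for all $r_0,\dots,r_\ell\in\mathbb R^M$,*

$$\Big\|\sum_{b=0}^\ell J^{-S_b'}r_b\Big\|^2\le(1+24\ell)\ \mathbb E\,\Big\|\sum_{b=0}^\ell J^{-S_b}r_b\Big\|^2.$$

*Proof.* After diagonalizing $J$, we may replace $J^{-1}$ by a complex number $z$ with $|z|=1$ and assume $r_b\in\mathbb C$.

For $m\in\mathbb C$, let $A^2$ be the mean of $|z^t-m|^2$ over $|t|\le L$. We first show that

$$|z^s-m|^2\le12A^2\qquad\text{for }|s|\le L.\tag{4}$$

We have $\sum_{t,t'}|z^t-z^{t'}|^2\le2(2L+1)^2A^2$. Each distance $d\in\{1,\dots,L\}$ occurs for more than $2L+1$ ordered pairs $(t,t')$. Hence $\sum_{d=0}^L|1-z^d|^2\le2(2L+1)A^2$.

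By symmetry assume $s\le0$. Then $|z^s-m|\le|z^{s+d}-m|+|1-z^d|$ for $d=0,\dots,L$. Taking the Euclidean norm over $d$ yields

$$\sqrt{L+1}\,|z^s-m|\le(1+\sqrt2)\sqrt{2L+1}\,A,$$

which implies (4).

Now let $m_b=\mathbb Ez^{s_b}$ and $\nu_b=\mathbb E|z^{s_b}-m_b|^2$. The assumption on $s_b$ and (4) give $|z^{s_b'}-m_b|^2\le24\nu_b$. Define $y_\ell=r_\ell$ and $y_{b-1}=r_{b-1}+m_by_b$. Summation by parts gives

$$\sum_{b=0}^\ell z^{S_b}r_b=y_0+\sum_{b=1}^\ell z^{S_{b-1}}(z^{s_b}-m_b)y_b.$$

The terms on the right are orthogonal in expectation, so the second moment is $|y_0|^2+\sum_b\nu_b|y_b|^2$. The same identity holds with $s_b'$ in place of $s_b$, and it bounds the absolute value of that sum by $|y_0|+\sum_b\sqrt{24\nu_b}\,|y_b|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 8.** *For all $\mu$, $C$ and $K$,*

$$\frac1{50}\tanh\frac{(K+1)\phi}2\le\rho_{\rm rand}\le\tanh\frac{(K+1)\phi}2.$$

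*Proof.* Let $n=K+1$ and $x=n\phi/2$. If $x\ge1/40$, the lower bound follows from Theorem 4. Otherwise let $h=\lceil1/x\rceil$ and $W=W_{hn}$. This matrix is positive definite and $(hn-1)$-banded. Its Cholesky factorization therefore gives

$$\|X\|_W^2=\sum_t\|Xa_t\|^2,\tag{5}$$

where each vector $a_t$ is supported on at most $hn$ consecutive indices.

*The method.* Divide the columns into consecutive segments of length $n$, the last one possibly shorter. A *piece* is an integer vector $\beta=(\beta_0,\dots,\beta_n)$ with $\beta_0=0$ and increments bounded by $C$. Up to an additive constant, every path is obtained by joining pieces $\beta^1,\beta^2,\dots$ as

$$\lambda_{(b-1)n+i}=S_{b-1}+\beta^b_i,\qquad S_b=\beta_n^1+\dots+\beta_n^b.$$

Let $Y_b(\beta)$ have the columns $J^{-\beta_i}D_{(b-1)n+i}$ in segment $b$, and zeros elsewhere. Fix a distribution $\pi_0$ on pieces under which $\beta_n$ is uniform on $\{-Cn,\dots,Cn\}$.

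For matrices $P_b,Q_b$ supported on segment $b$, put

$$Z_b(\beta)=Y_b(\beta)-P_b-J^{-\beta_n}Q_b.$$

Choose $P_b,Q_b$ to minimize

$$\tfrac12\,\mathbb E_{\pi_0}\|Z_b(\beta)\|_W^2+\tfrac12\max_\beta\|Z_b(\beta)\|_W^2.$$

A minimizer exists, since this is a continuous coercive function of the family $(Z_b(\beta))_\beta$, which ranges over an affine space. At the minimizer, zero belongs to the subdifferential. Hence there is a distribution $\pi_b'$ on the maximizing pieces such that, for $\pi_b=(\pi_0+\pi_b')/2$, the gradient of $\mathbb E_{\pi_b}\|Z_b\|_W^2$ with respect to $P_b,Q_b$ vanishes. As $W$ is positive definite, we get

$$\mathbb E_{\pi_b}Z_b(\beta)=0,\qquad\mathbb E_{\pi_b}J^{\beta_n}Z_b(\beta)=0.\tag{6}$$

Since $\pi_b'$ is supported on maximizing pieces, we also have

$$\max_\beta\|Z_b(\beta)\|_W^2\le2\,\mathbb E_{\pi_b}\|Z_b(\beta)\|_W^2.\tag{7}$$

The method draws the pieces $\beta^b$ independently from $\pi_b$.

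This method is $K$-local. Indeed, the correlations within a segment determine the Fourier coefficients of its columns up to one common phase per frequency. They thus determine the columns up to a common orthogonal matrix that commutes with $J$. Such a matrix preserves (6) and (7), so $\pi_b$ can be computed from any columns that have the given correlations.

*An orthogonal decomposition.* Put $R_b=P_{b+1}+Q_b$, where undefined matrices are zero. Then $X(\lambda)=X'(\lambda)+X''(\lambda)$ with

$$X'(\lambda)=\sum_{b\ge1}J^{-S_{b-1}}Z_b(\beta^b),\qquad X''(\lambda)=\sum_{c\ge0}J^{-S_c}R_c.$$

The inner product belonging to $\|\cdot\|_W$ is invariant under $J$. By independence and the first identity in (6), the $b$-th term of $X'$ is orthogonal in expectation to all earlier terms of $X'$, and to the terms of $X''$ with $c<b$. For $c\ge b$, its inner product with the $c$-th term of $X''$ is

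$$\big\langle J^{\beta^b_n}Z_b(\beta^b),\,J^{-(S_c-S_b)}R_c\big\rangle_W.$$

This has mean zero by the second identity in (6). Consequently,

$$\mathbb E\|X\|_W^2=\mathbb E\|X'\|_W^2+\mathbb E\|X''\|_W^2,\qquad\mathbb E\|X'\|_W^2=\sum_b\mathbb E\|Z_b\|_W^2.$$

*Comparison with an optimal path $\alpha$.* Each $a_t$ in (5) meets at most $h+1$ segments. The Cauchy–Schwarz inequality and (7) give

$$\|X'(\alpha)\|_W^2\le(h+1)\sum_b\max_\beta\|Z_b(\beta)\|_W^2\le2(h+1)\,\mathbb E\|X'(\lambda)\|_W^2.$$

For fixed $t$, the vectors $R_ca_t$ vanish outside a range of at most $h+2$ consecutive values of $c$. Remove the common shift, apply Lemma 7 with $L=Cn$, and sum over $t$. This gives

$$\|X''(\alpha)\|_W^2\le(24h+25)\,\mathbb E\|X''(\lambda)\|_W^2.$$

The triangle and Cauchy–Schwarz inequalities now yield $\|X(\alpha)\|_W^2\le(26h+27)\,\mathbb E\|X(\lambda)\|_W^2$. By Lemma 3, the method has a guarantee of at least

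$$\frac{\tanh^2(hx)}{26h+27}\ge\frac{0.58\,x}{26+53x}\ge\frac x{50}\ge\frac{\tanh x}{50}.\qquad∎$$

### D. The truncated weights

The truncated weights jump at the edge of the band. Rapidly changing data can exploit this jump and lead the algorithm away from a real object.

**Theorem 9.** *Let $\rho_{\rm trunc}$ be the best guarantee of ORKA with truncated weights. For any rule that breaks ties,*

$$\rho_{\rm trunc}\ge1-2(1+4\mu)e^{-K\phi},$$

*and, if $K\phi\ge1$,*

$$\rho_{\rm trunc}\le60\,\phi\,e^{K\phi}.$$

*Proof.* By Lemma 1, the discarded entries in any row of $G$ sum to at most $2q^{K+1}/(1+q)\le q^K$. Truncation thus changes every score by at most $q^K\|D\|_F^2$. Since $\|D\|_F^2\le(1+4\mu)\tau^*$, the first bound follows.

For the second bound, let $M=8CK$ and $\omega=2\pi/M$. Let $u$ and $u'$ be the unit vectors proportional to $(\cos\omega m)_m$ and $(\sin\omega m)_m$. Let $p$ have the entry $1/\sqrt2$ at positions $0$ and $M/2$, and zeros elsewhere. All shifts of $p$ are orthogonal to $u$ and $u'$.

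We use $K+3$ consecutive columns, numbered $-1,\dots,K+1$. Put $p$ into the columns $0,\dots,K$. Then add $-Au$, $Au$, $Au'$ and $-Au'$ to the columns $-1$, $0$, $K$ and $K+1$, where $A^2=2K/(\kappa q^K)$. Pad with zero columns on both sides.

As the padding grows, the relevant entries of $G$ tend to $\kappa q^{|j-k|}$. We may compute with these limits, because only finitely many relative shifts matter and the final inequalities are strict.

Let $S=\lambda_K-\lambda_0$ and $\Delta=CK-S\ge0$. Apart from terms that depend only on $\lambda_0-\lambda_{-1}$ and $\lambda_{K+1}-\lambda_K$, the truncated score is

$$4K\sin(\omega S)+\sum_{\substack{0\le j,k\le K,\ j\ne k\\\lambda_j=\lambda_k}}\kappa q^{|j-k|}.\tag{8}$$

The numbers $\lambda_0,\dots,\lambda_K$ take at least $1+S/C$ different values. Hence at most $2\Delta/C$ indices share their value with another index, and the sum in (8) is at most $2\Delta/C$. Since $|\omega S|\le\pi/4$, the first term falls short of its maximum by at least $\pi\Delta/(\sqrt2C)$. As $\pi/\sqrt2>2$, every maximizer has $\Delta=0$. It moves at full speed and aligns no two copies of $p$.

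For such a path, the copies of $p$ contribute $(K+1)\kappa\le K\phi$ to the true score. Each of the two pairs of added columns, taken alone, has a score of at most

$$2A^2\kappa(1-q\cos\omega C)\le4Ke^{K\phi}\Big(\phi+\frac{\pi^2}{32K^2}\Big)\le5.24\,K\phi\,e^{K\phi}.$$

Both pairs together contribute at most four times this bound. Thus $\tau(\lambda)<22K\phi e^{K\phi}$.

By (2) and $K\phi\ge1$, the constant path has a score of at least

$$K+1-\frac{1-e^{-(K+1)\phi}}{\phi}\ge\frac{K+1}e.$$

The claim follows from $22e<60$. ∎

**Corollary 10.** *As $\mu\to\infty$, the smallest $K$ that guarantees half of the optimal score is $(2\operatorname{artanh}(2^{-1/2})+o(1))\sqrt\mu\approx1.76\sqrt\mu$ for the weights $W_{K+1}$. For the truncated weights it lies between $(\frac12-o(1))\sqrt\mu\log\mu$ and $(1+o(1))\sqrt\mu\log\mu$.*

*Proof.* The first claim follows from Theorems 4 and 5. For large $\mu$, Theorem 5 also excludes $K\phi<1$ for the truncated weights. The second claim then follows from Theorem 9. ∎

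### E. The best weights for the cost

The second bound in Theorem 4 cannot be improved by another choice of weights.

**Theorem 11.** *Choose any symmetric $K$-banded weights, which may depend on the parameters and on $M,N$, but not otherwise on $D$. For every $\varepsilon>0$ there are data and a longest path $\lambda$ with*

$$F(\lambda)>\big(\coth^2(K\phi/2)-\varepsilon\big)F^*.$$

*Proof.* Let $N=hK$, and assign column $k$ to the block $b(k)=\lfloor(k-1)/K\rfloor$. Let $M$ be a large multiple of $2C$ and $\omega=2\pi/M$. Let $p$ be the normalized indicator of the multiples of $2C$. Let $u$ be a sinusoid of frequency $\omega$ and norm $1/\omega$, which is orthogonal to all shifts of $p$. Set

$$D_k=A\,J^{Cb(k)}p+u.$$

Call a path *matching* if it is constant on each block and steps by $\pm C$ between consecutive blocks. Exactly these paths align all copies of $p$. Their cost does not depend on $A$. Every other path has a cost of at least $2A^2\mu/(1+4\mu)$, since $I-G\succeq\frac{\mu}{1+4\mu}B^TB$. For large $A$, we are therefore done if some longest path is not matching.

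Otherwise all matching paths are longest paths. To see this, note that columns at distance at most $K$ lie in equal or adjacent blocks. Their aligned inner product is $A^2+\omega^{-2}$ or $A^2+\omega^{-2}\cos\omega C$, respectively, for every matching path.

As $M\to\infty$, the cost of a matching path tends to

$$\lambda^T(I-G)\lambda=\mu\,r^TG'r,\qquad r=B\lambda,\quad G'=(I+\mu BB^T)^{-1}.$$

For fixed $k$, the difference $\kappa q^{|j-k|}-G'_{jk}$ solves the recursion $(1+2\mu)y_j=\mu(y_{j-1}+y_{j+1})$, with boundary values $y_0=\kappa q^k$ and $y_N=\kappa q^{N-k}$. By the maximum principle, it lies between $0$ and $\kappa(q^{j+k}+q^{2N-j-k})$. The sum of these errors is bounded in $N$.

The vector $r$ is supported on the multiples of $K$. If all its steps are $+C$, the limiting cost is $\mu\kappa C^2h\coth(K\phi/2)+O(1)$. If the steps alternate in sign, it is $\mu\kappa C^2h\tanh(K\phi/2)+O(1)$. Choose first $h$, then $M$, and then $A$ large enough. ∎

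### F. Optimality of the runtime

So far we have restricted the information that a method may use. We now allow all algorithms and restrict only their time. The Strong Exponential Time Hypothesis (SETH) [11] states that for every $\eta>0$ there is a $p$ such that $p$-SAT with $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$.

**Theorem 12.** *Fix $C$ and a rational $\mu>0$, and let*

$$\gamma=\frac{\log(2C+1)}\phi.$$

*For $0<\varepsilon<1$, Algorithm 1 finds a path with $\tau(\lambda)\ge(1-\varepsilon)\tau^*$, or one with $F(\lambda)\le(1+\varepsilon)F^*$, in $\varepsilon^{-\gamma}\operatorname{poly}(M,N)$ arithmetic operations. Under SETH, no deterministic algorithm achieves either guarantee in time $\varepsilon^{-\gamma'}\operatorname{poly}(M,N)$ with $0\le\gamma'<\gamma$, even for data with entries in $\{0,1\}$.*

*Proof.* By Theorem 4, it suffices to take $K=\phi^{-1}\log(1/\varepsilon)+O(1)$. This proves the first claim. For the second, we encode a formula by constraints on the path, and then encode the constraints in the data.

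*Assignments.* For an even integer $L$, let $\mathcal A$ be the set of integer sequences $(a_0,\dots,a_L)$ with $a_0=a_L=0$ and increments bounded by $C$. Split these sequences at their midpoint, which has at most $CL+1$ possible values. The Cauchy–Schwarz inequality gives $|\mathcal A|\ge(2C+1)^L/(CL+1)$.

Put $\nu=\lfloor\log_2|\mathcal A|\rfloor$. Since $\gamma'<\gamma$, we can fix $L$ and $\eta>0$ such that

$$\gamma'\phi L\le(1-\eta)\,\nu\log2.\tag{9}$$

Fix also a surjection $\mathcal A\to\{0,1\}^\nu$.

Given a $p$-SAT formula with $n$ variables, let $h=\lceil n/\nu\rceil$. A *word* $(a_0,\dots,a_{hL})$ consists of $h$ elements of $\mathcal A$ joined at their endpoints. Each word encodes an assignment, and every assignment is encoded by some word.

A clause involves at most $p$ of these $h$ elements. It is therefore false exactly if the word matches one of at most $|\mathcal A|^p$ patterns of the form

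$$a_{i_t}=c_t\quad(t=1,\dots,m),\qquad m\le pL,\quad|c_t|\le CL/2.$$

Number the patterns of all clauses by $l=0,\dots,Z-1$. For fixed $p$, the number $Z$ is polynomial in $n$.

*Constraints.* Let $H=CL+1$, $R=HpL$ and $P=hL+2R$. We use $N=ZP+1$ columns, numbered from zero. For pattern $l$, put $o=lP$ and $y=o+hL+R$, and require:

1. $\lambda_{o+iL}=\lambda_o$ for $i=1,\dots,h$, and $\lambda_{o+P}=\lambda_o$;
2. $\lambda_{o+P+i}=\lambda_{o+i}$ for $i=1,\dots,hL$, if $l<Z-1$;
3. $\lambda_y-\lambda_o\in\{H,2H,\dots,mH\}$;
4. $\lambda_y-\lambda_{o+i_t}\ne tH-c_t$ for $t=1,\dots,m$.

The first two conditions make every period of length $P$ begin with the same word. Suppose $\lambda_y-\lambda_o=t'H$. For $t\ne t'$, condition 4 holds automatically, because $|a_{i_t}-c_t|<H$. For $t=t'$, it says $a_{i_t}\ne c_t$. Thus conditions 3 and 4 certify that the word does not match pattern $l$.

Conversely, each height in condition 3 can be reached and left within $R$ steps. Hence some path satisfies all constraints if and only if the formula is satisfiable.

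*Data.* Each constraint has the form $\lambda_k-\lambda_j\in\Lambda$, where $0<k-j\le P$ and $\Lambda\subseteq[-CP,CP]$. List the triples $(j,k,a)$ with $a\in\Lambda$, constraint by constraint, and number them $e=1,\dots,Y$. Let $M=4CNY$. For triple $e$, put a one into row $4CNe$ of column $j$ and into row $4CNe+a$ of column $k$. Rows are taken modulo $M$, and all other entries are zero.

Ones from different triples are too far apart to be aligned by a path. The two ones of a triple are aligned exactly if $\lambda_k-\lambda_j=a$. Therefore

$$\tau(\lambda)=\text{const}-2\sum_{\text{violated constraints}}G_{jk},\qquad G_{jk}\ge\kappa q^P.$$

Both $\tau^*$ and $F^*$ are at most $\|D\|_F^2=2Y$. Choose a rational $\varepsilon$ between $\kappa q^P/(4Y)$ and $\kappa q^P/(2Y)$. If the formula is satisfiable, either guarantee forces the output to satisfy all constraints. Checking the output thus decides the formula.

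Since $P\le Ln/\nu+O(1)$, inequality (9) bounds the total time by

$$e^{\gamma'\phi P}\operatorname{poly}(n)\le2^{(1-\eta)n}\operatorname{poly}(n).$$

The number $\eta$ does not depend on $p$, which contradicts SETH. ∎

**Remark 13.** Let $C\ge2$. An algorithm with time $3^K\operatorname{poly}(M,N)$ and relative error $e^{-K\phi}\operatorname{poly}(M,N)$ for all $K$ would have the exponent $\gamma'=\log3/\phi<\gamma$. Under SETH, the speed of the multiresolution methods [2], [3] can therefore not be combined with the accuracy of the full graph on arbitrary data.

## V. Numerical values

The table evaluates Theorem 4 for three parameter choices used in [1], [2] and for one further choice. These are worst-case values computed from the formulas. We did not run experiments on measured data.

| Setting | $\mu$ | $K$ | $\tau(\lambda)/\tau^*$ with $W_{K+1}$ | $F(\lambda)/F^*$ with $V_K$ |
|---|---|---|---|---|
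| Running person [1] | 1 | 4 | $\ge0.968$ | $\le1.089$ |
| Moderate regularization | 10 | 15 | $\ge0.974$ | $\le1.037$ |
| Seismic data [2] | 100 | 8 | $\ge0.177$ | $\le6.94$ |
| Ultrasonic data [1] | 500 | 5 | $\ge0.017$ | $\le80.7$ |

For $\mu=1$ and $K=4$, the interior weights of $W_5$ at distances $1,2,3,4$ are $21,8,3,1$, each divided by $123$. With $N=64$ columns of norm one, the score is at most $64$ and our bound limits the loss to $2.05$. Theorem 7 of [1] gives a bound of about $274$ in this case.

In the last two rows the guarantee is weak. By Theorem 5, no deterministic local method has a better guarantee for the score. A stronger guarantee for such a method at these parameters must rest on assumptions about the data.

## VI. Conclusion

A deterministic method that compares measurements at most $K$ apart can guarantee exactly the fraction $\tanh^2((K+1)\phi/2)$ of the optimal score. The $K$-approximation graph attains this value once its weights are tapered, with no increase in its size. Randomization raises the guarantee to the order of its square root. Under SETH, the graph also has the best possible runtime exponent for fixed $\mu$ and $C$.

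Two questions remain open. We have determined $\rho_{\rm rand}$ only within a factor of $50$, and with this constant the randomized method improves the guarantee only for very large $\mu$. Also, the cost factor $\coth^2(K\phi/2)$ is proved optimal among weights chosen independently of the data, and a more general local method might improve it.
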